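\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{rcond}{Regularity Conditions}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent\textbf{Keywords:} #1}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\uPi}{\overline{\Pi}}
\newcommand{\lPi}{\underline{\Pi}}
\newcommand{\uE}{\overline{\mathsf{E}}}
\newcommand{\lE}{\underline{\mathsf{E}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Exact validity for smooth hypotheses with minimal imprecision: a sharp Bernstein--von Mises theorem for inferential models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact validity with minimal imprecision}
\institute{}
\maketitle

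\begin{abstract}
An inferential model (IM) that is valid for every hypothesis cannot be efficient for all features of a vector parameter at once. What can be recovered, and at what price, if validity is demanded only for smooth hypotheses? This paper answers the question for smooth iid models of fixed dimension. First, take any class of hypotheses closed under complements. Some IM is exactly valid on the class at every sample size and satisfies the classical, total variation Bernstein--von Mises theorem if and only if the class is flat at small scales. One coherent joint IM then gives efficient marginal inference on all smooth features. Second, suppose the scores are nonlattice, and require validity wherever a hypothesis has a boundary that is regular at a small fixed scale, with mean curvature at most $\kappa$ in the Fisher metric. Among 2-alternating IMs with the Gaussian limit, the least possible imprecision, averaged locally at the boundary, is $\kappa/\sqrt{\pi n}$ to leading order. A distortion of Jeffreys's posterior attains this bound, and every IM that attains it is centered, in the same average sense, at Jeffreys's posterior.

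\keywords{Asymptotics; capacity; false confidence; Jeffreys prior; marginalization; mean curvature}
\end{abstract}

\section{Introduction}

Savage (1961) likened Fisher's fiducial argument to an attempt to make the Bayesian omelet without breaking the Bayesian eggs. Much of the omelet's appeal is that one joint posterior answers every question. By the Bernstein--von Mises theorem (van der Vaart, 1998, Ch.~10), its margins are efficient for all smooth features of the parameter simultaneously. But posterior probabilities are not calibrated in finite samples, and they can lend confidence to false hypotheses (Balch et al., 2019). Inferential models (IMs; Martin and Liu, 2013) remove this defect by allowing imprecision. Martin and Williams (2024) asked whether the resulting exact validity is compatible with efficiency, and answered positively for the full parameter with a possibilistic Bernstein--von Mises theorem.

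The answer for features is less satisfying. Martin and Williams (2025) showed that margins of the joint IM have too many degrees of freedom, and their efficient alternative builds a new IM for each feature. Later work optimizes within the class of valid possibility measures (Raner, 2026), or replaces the IM by a precise approximation that has a Gaussian limit but gives up validity for general hypotheses (Martin, 2025b; Martin and Patel, 2026). Two questions remain. For which hypotheses can a single, exactly valid IM behave asymptotically like a posterior distribution? And how much imprecision does that take?

The present paper answers both for smooth iid models of fixed dimension.
\begin{itemize}
\item Theorem~\ref{thm:flat} shows that, for a class of hypotheses closed under complements, exact validity is compatible with the total variation Bernstein--von Mises theorem if and only if the class is flat at small scales. This gives a precise large-sample form to the suggestion that false confidence comes from nonlinearity (Martin, 2024, 2025a).
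\item Theorem~\ref{thm:upper} constructs, for nonlattice scores, one IM that is exactly valid for uniformly regular hypotheses of mean curvature at most $\kappa$. It lies within $O(n^{-1/2})$ of Jeffreys's posterior.
\item Theorem~\ref{thm:lower} shows that its locally averaged imprecision, $\kappa/\sqrt{\pi n}$, is the least possible among 2-alternating IMs with the same validity and the same limit. Any IM attaining this bound is centered, on average, at Jeffreys's posterior.
\end{itemize}
The last statement singles out Jeffreys's prior in any dimension, although no prior is assumed in posing the problem.

One ingredient is classical. The second-order coverage error of posterior bounds was found by Welch and Peers (1963) and Peers (1965); see also Datta and Ghosh (1995). Its connection with curvature appears in Efron and Tibshirani (1998) and Fraser (2011). Lemma~\ref{lem:cal} is a version of that expansion, proved here because uniformity over hypotheses is needed. The new contributions are the characterization, the exactly valid joint construction, and the lower bound.

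\section{Background}

\subsection{Capacities}

A \emph{capacity} on the Borel subsets of $\TT$ is a monotone set function $\uPi$ with $\uPi(\varnothing)=0$ and $\uPi(\TT)=1$. Its conjugate is $\lPi(H)=1-\uPi(H^c)$. It is \emph{2-alternating} if
\[
\uPi(H\cup H')+\uPi(H\cap H')\le\uPi(H)+\uPi(H').
\]
Such capacities are coherent upper probabilities (Walley, 1991). They include possibility measures, Dempster--Shafer plausibility functions, and concave distortions of probabilities.

For bounded $g\ge0$, the Choquet integral is $\uE g=\int_0^\infty\uPi\{g\ge v\}\,dv$, and $\lE g$ is defined in the same way from $\lPi$. If $\uPi$ is 2-alternating, then its Choquet integral is subadditive (Denneberg, 1994, Ch.~6). Hence
\begin{equation}\label{eq:choquet}
\uE g_1-\uE g_2\ge\lE(g_1-g_2)\qquad\text{for bounded }g_1\ge g_2\ge0.
\end{equation}

\subsection{Inferential models}

Let $X^n=(X_1,\ldots,X_n)$ be iid from $\prob_\Theta$, where $\Theta\in\TT\subseteq\RR^d$. An IM assigns a capacity $\uPi_{x^n}$ to each data set, measurably and for every $n$. It is \emph{valid for $H$ at $\theta\in H$} if
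\begin{equation}\label{eq:valid}
\prob_\theta\{\uPi_{X^n}(H)\le\alpha\}\le\alpha\qquad\text{for all }\alpha\in[0,1]\text{ and all }n.
\end{equation}
It is \emph{valid on a class} $\HH$ if this holds whenever $\theta\in H\in\HH$.

The possibilistic IM of Martin and Williams (2024) is $\uPi^{\rm poss}_{x^n}(H)=\sup_{\theta\in H}\pi_{x^n}(\theta)$, with contour
\[
\pi_{x^n}(\theta)=\prob_\theta\{R(X^n,\theta)\le R(x^n,\theta)\}.
\]
Here $R$ is the relative likelihood, taken to be zero if the likelihood is unbounded. Since $\prob_\theta\{\pi_{X^n}(\theta)\le\alpha\}\le\alpha$, this IM is valid for every hypothesis.

Below, $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $\gamma(z)=2\Phi(-|z|)$ is the scalar Gaussian possibility contour.

\section{A Bernstein--von Mises theorem with exact validity}

\subsection{Preview}

Consider a sample from $\nm(\Theta,\Id)$ with $d\ge2$. Suppose an IM is efficient for two coordinates, so that
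\[
\uPi_{X^n}\{\theta:\theta_j\ge t\}=\Phi\{n^{1/2}(\bar X_j-t)\},\qquad j=1,2.
\]
By monotonicity, $\uPi_{X^n}(\{\Theta\})$ is at most the minimum of two independent uniform variables. It therefore falls below $\alpha$ with probability at least $2\alpha-\alpha^2$. The same argument applies to two-sided marginal contours. So some hypotheses must go unprotected if all margins are to be efficient. This is a form of the familiar conflict between p-values and monotonicity (Schervish, 1996).

The posterior $\Q=\nm(\bar X,n^{-1}\Id)$ is valid for half-spaces. Now let $H$ be a ball of radius $\rho$ with $\Theta$ on its boundary. Then $\Phi^{-1}\{\Q(H)\}$ is approximately normal with variance one and mean $-\kappa/\sqrt n$, where $\kappa=(d-1)/\rho$ is the sum of the principal curvatures. This suggests the distorted posterior $g_b\{\Q(H)\}$, where
\begin{equation}\label{eq:wang}
g_b(p)=\Phi\{\Phi^{-1}(p)+b\},\qquad b=\kappa/\sqrt n,
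\end{equation}
is the concave distortion of Wang (2000). The distortion makes inference on half-spaces imprecise too, even though they needed no correction. The results below show that this idea can be made exact in general models, and that among 2-alternating IMs the extra imprecision cannot be avoided.

\subsection{Main results}

\begin{rcond}
The set $\TT$ is open and connected, and the $\prob_\theta$ have positive densities $p_\theta=e^{\ell_\theta}$ with respect to a common measure.
\begin{enumerate}
\item The map $\theta\mapsto\ell_\theta(x)$ is infinitely differentiable, and the Fisher information $I_\theta$ is nonsingular. For all compact $K\subset\TT$, $j\ge1$ and $m\ge0$, the function $\sup_K\|\partial^j\ell_\theta\|^m\cdot\sup_Kp_\theta$ is integrable.
\item For every compact $K$ and open $U\supset K$, there are events $E_n$ such that $\sup_{\theta\in K}\prob_\theta(E_n^c)$ and $\sup_{\theta\notin U}\prob_\theta(E_n)$ vanish exponentially fast.
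\item For every $\theta$ and $u\ne0$, the variable $u^\top\dot\ell_\theta(X_1)$ is nonlattice under $\prob_\theta$.
\end{enumerate}
\end{rcond}

Condition 2 is a form of the usual testing condition in the Bernstein--von Mises theorem. Condition 3 is used only for the second-order results.

Say that an IM has the \emph{Gaussian limit} if, along every sequence $\theta_n$ converging in $\TT$,
\begin{equation}\label{eq:bvm}
\sup_H\bigl|\uPi_{X^n}(H)-\nm\bigl(\tilde\theta_n,(nI_{\theta_n})^{-1}\bigr)(H)\bigr|\to0\quad\text{in $\prob_{\theta_n}$-probability},
\end{equation}
where $\tilde\theta_n=\theta_n+(nI_{\theta_n})^{-1}\sum_i\dot\ell_{\theta_n}(X_i)$. The supremum is over all Borel sets. So this is the classical conclusion, and it forces $\uPi-\lPi$ to vanish uniformly.

\begin{definition}
A class $\HH$ of Borel sets is \emph{flat} if the following holds. Whenever $H_j\in\HH$, points $\theta_j\in\partial H_j$ converge in $\TT$, and $\delta_j\downarrow0$, a subsequence of the sets $(H_j-\theta_j)/\delta_j$ converges locally in Lebesgue measure to a half-space with the origin on its boundary.
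\end{definition}

For example, take any family of $C^1$ functions whose gradients are locally equicontinuous and locally bounded away from zero, uniformly over the family. Their sublevel sets and the complements of those sets form a flat class. A class containing a singleton or a quadrant is not flat.

\begin{theorem}\label{thm:flat}
Assume Conditions 1--2, and let $\HH$ be closed under complements. There is an IM that is valid on $\HH$ and has the Gaussian limit if and only if $\HH$ is flat. In that case the IM can be taken to be 2-alternating.
\end{theorem}

To find the exact price of validity, flatness must be quantified. Give $\TT$ the Fisher metric. Let $\exp_\theta$ be its exponential map and $\iota(\theta)$ its injectivity radius. Fix a scale $r>0$. For a unit tangent vector $u$ at $\theta$ and a symmetric form $A$ on $u^\perp$, define the \emph{cap}
\begin{align*}
C(\theta,u,A)=\bigl\{\exp_\theta(\tau u+w):\ & w\perp u,\quad |\tau u+w|<r\wedge\iota(\theta),\\
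&\tau\ge\tfrac12A(w,w)+|w|^3/r^2\bigr\}.
\end{align*}
This is a small region on one side of a surface through $\theta$. The surface has mean curvature $\tr A$, meaning the sum of its principal curvatures.

\begin{definition}
A cap is \emph{admissible} if $\tr A\le\kappa$ and $\|A\|\le1/r$. An IM is \emph{$(\kappa,r)$-valid} if \eqref{eq:valid} holds for every $\theta$ and every $H$ that contains an admissible cap $C(\theta,u,A)$.
\end{definition}

Validity for all hypotheses is the same requirement with the cap replaced by the point $\theta$.

A \emph{feature} is a Borel function $\psi:\TT\to\RR$. Write
\[
H^+_\theta=\{\psi\ge\psi(\theta)\},\qquad H^-_\theta=\{\psi\le\psi(\theta)\}.
\]
Call $\psi$ \emph{regular at $\theta$} if both sets contain admissible caps at $\theta$.

Suppose $\psi$ is smooth near $\theta$ with nonzero gradient, and put $u=\nabla\psi/|\nabla\psi|$. In normal coordinates its level set is a graph $\tau=\frac12A_\theta(w,w)+O(|w|^3)$, with mean curvature $k_\psi(\theta)=\tr A_\theta$. For small $r$, locally uniformly in $\theta$,
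\begin{equation}\label{eq:sandwich}
C(\theta,u,A_\theta)\subseteq H^+_\theta,\qquad C(\theta,-u,-A_\theta)\subseteq H^-_\theta.
\end{equation}
So $\psi$ is regular where $|k_\psi|\le\kappa$, provided $r$ is small enough.

\begin{theorem}\label{thm:upper}
Assume Conditions 1--3, and fix $\kappa\ge0$ and $r>0$. There is a 2-alternating, $(\kappa,r)$-valid IM $\uPi^\star$ that has the Gaussian limit and the following properties.
\begin{enumerate}
\item[(a)] Let $\Q$ be the posterior under Jeffreys's prior restricted to a slowly expanding compact set. With probability $1-O(n^{-2})$, locally uniformly in $\Theta$,
\[
\Q(H)\le\uPi^\star_{X^n}(H)\le\Q(H)+\frac{\kappa+o(1)}{\sqrt{2\pi n}}\qquad\text{for all }H.
\]
\item[(b)] For any feature $\psi$, define the marginal contour
\[
\pi^\psi_{X^n}(t)=\min\bigl[1,\ 2\uPi^\star_{X^n}\{\psi\ge t\},\ 2\uPi^\star_{X^n}\{\psi\le t\}\bigr].
\]
If $\psi$ is regular at $\Theta$, then $\prob_\Theta\{\pi^\psi_{X^n}(\psi(\Theta))\le\alpha\}\le\alpha$ for all $\alpha$ and $n$. If $\psi$ is differentiable at $\Theta$ with gradient $\dot\psi\ne0$, then
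\[
\sup_t\Bigl|\pi^\psi_{X^n}(t)-\gamma\Bigl(\frac{t-\tilde\psi_n}{s_n}\Bigr)\Bigr|\to0\quad\text{in $\prob_\Theta$-probability}.
\]
Here $s_n^2=\dot\psi^\top(nI_\Theta)^{-1}\dot\psi$ is the Cram\'er--Rao bound, and $\tilde\psi_n=\psi(\Theta)+\dot\psi^\top(\tilde\theta_n-\Theta)$ with $\tilde\theta_n$ computed at $\Theta$.
\end{enumerate}
\end{theorem}

The IM does not depend on $\psi$. Exact validity and the efficient, one-degree-of-freedom limit hold for all regular smooth features of the same joint object.

For the lower bound, fix $\theta_0$ and a feature $\psi$ that is smooth near $\theta_0$ with nonzero gradient. Let $\theta_{n,t}$ be the point on the gradient curve through $\theta_0$ at which
\[
\psi=\psi(\theta_0)+t|\nabla\psi(\theta_0)|/\sqrt n.
\]
Let $\nu$ be any continuous probability density on $\RR$ with compact support. Write $\langle\cdot\rangle_n$ for expectation when $t\sim\nu$, $\Theta=\theta_{n,t}$, and the data come from $\prob_\Theta$. The \emph{imprecision at the boundary} is
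\[
\Delta_n=\bigl\langle\uPi_{X^n}\{\psi\ge\psi(\Theta)\}-\lPi_{X^n}\{\psi>\psi(\Theta)\}\bigr\rangle_n.
\]
Let $M_n$ be the corresponding average of the midpoint of these upper and lower probabilities. Finally, for smooth $f$, let $\Q^f$ be the posterior under the prior density $e^f(\det I_\theta)^{1/2}$, restricted to a compact neighborhood of $\theta_0$.

\begin{theorem}\label{thm:lower}
Assume Conditions 1--3. Let $d\ge2$ and $|k_\psi(\theta_0)|<\kappa$, and let $r$ be sufficiently small, depending on the model, $\psi$, $\theta_0$ and $\kappa$.
\begin{enumerate}
\item[(a)] Every 2-alternating, $(\kappa,r)$-valid IM with the Gaussian limit satisfies
\[
\liminf_{n\to\infty}\sqrt n\,\Delta_n\ge\kappa/\sqrt\pi.
\]
\item[(b)] The IM of Theorem~\ref{thm:upper} satisfies $\sqrt n\,\Delta_n\to\kappa/\sqrt\pi$.
\item[(c)] If an IM as in (a) satisfies $\sqrt n\,\Delta_n\to\kappa/\sqrt\pi$, then
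\[
\sqrt n\,\bigl\{\langle\Q^f(H^+_\Theta)\rangle_n-M_n\bigr\}\to\frac{\partial_uf(\theta_0)}{2\sqrt\pi},\qquad u=\frac{\nabla\psi(\theta_0)}{|\nabla\psi(\theta_0)|}.
\]
\end{enumerate}
\end{theorem}

The proofs are in the Appendix. Three points deserve comment.

First, the bound in (a) depends on neither the model nor the feature. It applies even to a feature with flat level sets. Such a hypothesis inherits its imprecision from the curved hypotheses inside it and inside its complement.

Second, the averaging is very local, since the support of $\nu$ can be arbitrarily short. In particular, the bound holds for the worst case over any neighborhood of $\theta_0$ with radius $\delta/\sqrt n$.

Third, the limit in (c) vanishes for all $\theta_0$ and $u$ exactly when $f$ is constant. So Jeffreys's is the only smooth prior whose posterior sits at the center of the least imprecise IMs.

\section{Illustrations}

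\begin{example}
\emph{Gaussian mean.} The hypothesis $|\Theta|\le\rho$ is a simple version of the collision hypothesis in Balch et al.\ (2019). Take $\kappa=(d-1)/\rho$ and $r$ small. Then $\uPi^\star$ is exactly valid for every closed ball of radius at least $\rho$, for every closed half-space, and for every union of such sets. Its 95\% interval for a coordinate has half-width $1.96+\kappa/\sqrt n+o(n^{-1/2})$ standard errors. The corresponding margin of the possibilistic IM has half-width $4.28$ standard errors when $d=10$, for every $n$.
\end{example}

\begin{example}
\emph{Normal mean and standard deviation.} The Fisher metric is $(d\mu^2+2\,d\sigma^2)/\sigma^2$, and straight lines in the $(\mu,\sigma)$ half-plane have curvature at most $2^{-1/2}$. By homogeneity, one value of $r$ works everywhere. With $\kappa=2^{-1/2}$, Theorem~\ref{thm:upper} therefore covers the mean, the standard deviation, all quantiles and all tail probabilities. As a check on the constant, the standardized residual sum of squares is $\chi^2_n$ under Jeffreys's posterior and $\chi^2_{n-1}$ under sampling. The discrepancy is $(2n)^{-1/2}=\kappa/\sqrt n$ standard deviations. For straight lines alone, the right Haar posterior is already exact. The lower bound arises because $(\kappa,r)$-validity also protects boundaries that bend the other way.
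\end{example}

\section{Conclusion}

In smooth iid models, imprecision of constant order is the price of protecting points, corners and other hypotheses that are not flat. For flat classes, one exactly valid IM can be asymptotically indistinguishable from an efficient posterior. With nonlattice scores and mean curvature at most $\kappa$, the remaining cost among 2-alternating IMs is $\kappa/\sqrt{\pi n}$.

Three limitations remain. Exactness uses a small correction $\varepsilon_n$ that is defined by a worst-case calculation, and no closed form for it is given. Theorem~\ref{thm:flat} covers lattice models such as the multinomial, but the sharp constant for those models is not determined here. Finally, the lower bound uses 2-alternation, and other coherent IMs might achieve a smaller constant.

\appendix
\section{Proofs}

\subsection{The posterior in normal coordinates}

Let $K$ be compact and contained in the interior of a compact set $K'$, and restrict the prior of $\Q^f$ to $K'$. For $\theta\in K$, choose orthonormal normal coordinates at $\theta$ and write $\vartheta=\exp_\theta(h/\sqrt n)$. Subscripts on $\ell$ denote derivatives in the unscaled normal coordinates at $\theta$. Put
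\begin{gather*}
Z_a=n^{-1/2}\sum_i\ell_a(X_i),\qquad Y_{ab}=n^{-1/2}\sum_i\{\ell_{ab}(X_i)+\delta_{ab}\},\\
T_{abc}=\E_\theta(\ell_a\ell_b\ell_c).
\end{gather*}
The first derivatives of the metric vanish at $\theta$. Thus Jeffreys's density has zero gradient there, and
\[
\E_\theta(\ell_{ac}\ell_b)+\E_\theta(\ell_{bc}\ell_a)+T_{abc}=0.
\]
Permuting the indices and then applying the third Bartlett identity gives
\begin{equation}\label{eq:bartlett}
\E_\theta(\ell_{ab}\ell_c)=-\tfrac12T_{abc},\qquad\E_\theta(\ell_{abc})=\tfrac12T_{abc}.
\end{equation}
Define
\[
P(h)=\tfrac12Y(h,h)+\tfrac1{12}T(h,h,h)+\nabla f(\theta)^\top h.
\]
Let $\xi\sim\nm(0,\Id)$ be independent of the data, with density $\varphi_d$.

\begin{lemma}\label{lem:post}
Assume Conditions 1--2 and fix $j$. Uniformly in $\theta\in K$ and the choice of frame, the following hold outside an event of probability $O(n^{-j})$. First, $|Z|$ and $\|Y\|$ are at most $n^{1/100}$. Second, $\Q^f\{|\vartheta-\theta|>n^{-1/4}\}=O(n^{-j})$. Third, the posterior law of $h$ is within $O(n^{-3/4})$ in total variation of the signed density
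\begin{equation}\label{eq:post}
\varphi_d(h-Z)\bigl[1+n^{-1/2}\{P(h)-\E_\xi P(Z+\xi)\}\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta=1/100$. Apply Rosenthal's inequality and the Sobolev embedding $W^{1,m}\subset L^\infty$, with $m$ large. Outside an event of probability $O(n^{-j})$, the centered sums of derivatives of $\ell$ of orders one to four are at most $n^{1/2+\eta/2}$, uniformly on any given compact set.

Condition 2 implies identifiability. With Condition 1, this makes the Kullback--Leibler divergence at least $c|\vartheta-\theta|^2$ on $K\times K'$. Any two points of $K'$ are joined, inside a fixed compact set, by a path of length at most a constant times their distance. Hence
\[
\sum_i\{\ell_\vartheta(X_i)-\ell_\theta(X_i)\}\le-cn|\vartheta-\theta|^2+Cn^{1/2+\eta}|\vartheta-\theta|.
\]
Integrating the likelihood ratio over $|h|\le1$ gives at least $cn^{-d/2}e^{-Cn^\eta}$. So the posterior mass outside $\{|h|\le n^{2\eta}\}$ is smaller than any power of $n$.

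On that set, Taylor expansion and \eqref{eq:bartlett} show that the log posterior density, up to a constant, is
\[
h^\top Z-\tfrac12|h|^2+n^{-1/2}P(h)+O(n^{-1+8\eta}),
\]
with $P(h)=O(n^{6\eta})$. Exponentiating and normalizing gives \eqref{eq:post}, with error $O(n^{-1+12\eta})$. \qed
\end{proof}

In particular, $\Q^f$ satisfies \eqref{eq:bvm} along sequences in $K$. This is because the change from $h$ to the linear coordinate $(nI_\theta)^{1/2}(\vartheta-\theta)$ converges locally in $C^1$ to a rotation.

\subsection{Calibration of caps}

\begin{lemma}\label{lem:cal}
Assume Conditions 1--3. Uniformly over $\theta\in K$, $z\in\RR$, and caps $C=C(\theta,u,A)$ with $\|A\|\le1/r$,
\[
\prob_\theta\{\Q^f(C)\le\Phi(z)\}=\Phi(z)+n^{-1/2}\varphi(z)\{\tr A-\partial_uf(\theta)\}+o(n^{-1/2}).
\]
Consequently,
\begin{equation}\label{eq:mean}
\E_\theta\Q^f(C)=\frac12-\frac{\tr A-\partial_uf(\theta)}{2\sqrt{\pi n}}+o(n^{-1/2}).
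\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the posterior probability.} Take $u$ as the first coordinate direction. Near $\theta$, the cap is
\[
h_1\ge\tfrac12n^{-1/2}A(h_\perp,h_\perp)+n^{-1}r^{-2}|h_\perp|^3.
\]
Define $G$ by
\[
\operatorname{Cov}_\xi\bigl(1\{\xi_1\ge-Z_1\},P(Z+\xi)\bigr)=\varphi(Z_1)\,G(Z,Y).
\]
For the Hermite polynomials, $\int_{-z}^\infty\mathrm{He}_k\,\varphi=\varphi(z)\mathrm{He}_{k-1}(-z)$ when $k\ge1$. So $G$ is a polynomial of total degree at most two, it is affine in $Y$, and its coefficients are bounded.

Integrating \eqref{eq:post} over the cap gives, on the event of Lemma~\ref{lem:post},
\begin{equation}\label{eq:stoch}
\begin{split}
\Q^f(C)&=\Phi(Z_1+n^{-1/2}S)+O(n^{-3/4}),\\
S&=G-\tfrac12A(Z_\perp,Z_\perp)-\tfrac12\tr A.
\end{split}
\end{equation}

\emph{Step 2: an Edgeworth expansion.} Let $V=(Z,Y)$. Let $m(z)$ be the conditional mean of $S(V)$ given $Z_1=z$, when $V$ is replaced by a centered Gaussian vector with the same covariance. We claim that
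\begin{equation}\label{eq:edge}
\begin{split}
\prob_\theta(Z_1+n^{-1/2}S\le z)={}&\Phi(z)-n^{-1/2}\varphi(z)\{\tfrac16T_{111}(z^2-1)+m(z)\}\\
&+o(n^{-1/2})
\end{split}
\end{equation}
uniformly. The argument follows Bickel et al.\ (1986). By Esseen's smoothing inequality (Feller, 1971, Sec.~XVI.3), it suffices to show the following for each fixed $M$. The difference of the two Fourier--Stieltjes transforms, divided by $|t|$, has absolute integral $o(n^{-1/2})$ over $|t|\le M\sqrt n$.

For $|t|\le n^{1/10}$, the characteristic function is
\[
\E e^{itZ_1}+itn^{-1/2}\E(Se^{itZ_1})+O(t^2/n).
\]
The second expectation is a combination of derivatives, of order at most two, of the characteristic function of $V$. Expand the logarithm of that characteristic function. The first two terms then equal the transform of the approximation in \eqref{eq:edge}, up to $O\{n^{-1}|t|(1+|t|)^ce^{-t^2/4}\}$. This range contributes $O(n^{-4/5})$.

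For $n^{1/10}\le|t|\le M\sqrt n$, the transform of the approximation is negligible. Let $N=2+\lceil n(\log n)^2/t^2\rceil$, and let $V'$ be $V$ with the first $N$ summands removed. Then $D=S(V)-S(V')$ has $\E D^2=O(N/n)$. Replacing $e^{itD/\sqrt n}$ by $1+itD/\sqrt n$ therefore costs
\[
O(t^2N/n^2)=O\{(\log n)^2/n\}.
\]
What remains is a sum of polynomially many terms. In each, at least $N-2$ observations enter only through $e^{itZ_1}$. By Condition 3 and compactness, $|\E_\theta e^{is\ell_1}|\le e^{-cs^2}$ uniformly for $|s|\le M$. So the sum is $O(n^Ce^{-c(\log n)^2})$. This range contributes $O\{(\log n)^3/n\}$, which proves \eqref{eq:edge}.

\emph{Step 3: cancellation.} In the Gaussian calculation, \eqref{eq:bartlett} gives $\E(Y\mid Z)=-\frac12T(\cdot,\cdot,Z)$. Substituting this for $Y$ turns $P(Z+\xi)$, up to terms free of $\xi$, into
\[
-\tfrac14T(\xi,Z,Z)+\tfrac1{12}T(\xi,\xi,\xi)+\nabla f(\theta)^\top\xi.
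\]
Put $T_\perp=\sum_{a\ge2}T_{1aa}$. Since $\int_{-z}^\infty x^3\varphi(x)\,dx=(z^2+2)\varphi(z)$,
\begin{align*}
m(z)&=-\tfrac14(T_{111}z^2+T_\perp)+\tfrac1{12}\{T_{111}(z^2+2)+3T_\perp\}+\partial_uf-\tr A\\
&=-\tfrac16T_{111}(z^2-1)+\partial_uf-\tr A.
\end{align*}
The skewness terms in \eqref{eq:edge} cancel. The error in \eqref{eq:stoch} is harmless because $\varphi\circ\Phi^{-1}$ is uniformly continuous. This proves the first claim. Integrating it with respect to $\Phi(z)$, and using $\int\varphi^2=1/(2\sqrt\pi)$, gives \eqref{eq:mean}. \qed
\end{proof}

\subsection{The construction, and proof of Theorem~\ref{thm:upper}}

Fix $b=b_n\ge0$ and a collection of pairs $(\theta,H)$, with $\theta\in H$, that are to be protected. Exhaust $\TT$ by compact sets $K_m$, each contained in the interior of the next. Let $\Q_m$ be the posterior under Jeffreys's prior restricted to $K_{m+2}$. Let $E_{n,m}$ be the event in Condition 2 for $K_m$ and the interior of $K_{m+1}$. Its role resembles that of the preliminary confidence set in Berger and Boos (1994).

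With $g_b$ as in \eqref{eq:wang}, define
\[
\Gamma_m(H)=\begin{cases}g_b\{\Q_m(H)\}&\text{on }E_{n,m},\\ 1\{H\ne\varnothing\}&\text{otherwise}.\end{cases}
\]
Let
\[
\varepsilon_{n,m}=\sup\bigl[\prob_\theta\{\Gamma_m(H)\le\alpha\}-\alpha\bigr]^+,
\]
where the supremum is over protected pairs and $\alpha\in[0,1)$. For a sequence $m_n$ chosen below, put $\Gamma=\Gamma_{m_n}$, $\Q=\Q_{m_n}$ and $\varepsilon_n=\varepsilon_{n,m_n}$. The IM is
\begin{equation}\label{eq:im}
\uPi^\star(H)=\min\bigl[1,\ \Gamma(H)+2\min\{\varepsilon_n,\uPi^{\rm poss}(H)\}\bigr].
\end{equation}
Sums and increasing concave transforms of monotone submodular set functions are submodular. So $\uPi^\star$ is a 2-alternating capacity.

\emph{Exact validity.} Let $(\theta,H)$ be protected and $\alpha<1$. If $\alpha<2\varepsilon_n$, then $\uPi^\star(H)\le\alpha$ implies $\pi_{X^n}(\theta)\le\alpha/2$, which has probability at most $\alpha$. If $\alpha\ge2\varepsilon_n$, then it implies either $\pi_{X^n}(\theta)\le\varepsilon_n$ or $\Gamma(H)\le\alpha-2\varepsilon_n$. The probability of this is at most
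\[
\varepsilon_n+(\alpha-2\varepsilon_n)+\varepsilon_n=\alpha.
\]

\emph{Choice of $m_n$.} For fixed $m$, pairs with $\theta\notin K_{m+1}$ contribute an exponentially small amount to $\varepsilon_{n,m}$, since $\Gamma_m(H)=1$ off $E_{n,m}$. Suppose that, for each $m$, the remaining pairs contribute $o(a_n)$, where $a_n$ is either $1$ or $n^{-1/2}$. Choose $m_n\uparrow\infty$ so slowly that $\varepsilon_n=o(a_n)$ and, uniformly in $\theta\in K_{m_n}$,
\[
\prob_\theta(E_{n,m_n}^c)+\E_\theta\Q\{|\vartheta-\theta|>n^{-1/4}\}=O(n^{-2}).
\]
Lemma~\ref{lem:post} permits this choice. For $\theta$ in a fixed compact set, $\Q$ then differs from a fixed $\Q_m$ by $O(n^{-2})$ in expected total variation. On $E_{n,m_n}$,
\begin{equation}\label{eq:bracket}
\Q(H)\le g_b\{\Q(H)\}\le\uPi^\star(H)\le g_b\{\Q(H)\}+2\varepsilon_n\le\Q(H)+\frac b{\sqrt{2\pi}}+2\varepsilon_n.
\end{equation}
Hence $\uPi^\star$ has the Gaussian limit whenever $b\to0$.

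\emph{Proof of Theorem~\ref{thm:upper}.} Protect every pair $(\theta,H)$ for which $H$ contains an admissible cap $C$ at $\theta$, and take $b=\kappa/\sqrt n$. By Lemma~\ref{lem:cal} with $f=0$, uniformly in $\theta\in K_{m+1}$, $C$ and $z$,
\begin{align*}
\prob_\theta\{\Gamma_m(H)\le\Phi(z)\}&\le\prob_\theta\{\Q_m(C)\le\Phi(z-b)\}\\
&\le\Phi(z-b)+b\varphi(z-b)+o(n^{-1/2})\\
&=\Phi(z)+o(n^{-1/2}).
\end{align*}
So the construction applies with $a_n=n^{-1/2}$, and (a) is \eqref{eq:bracket}.

The validity claim in (b) follows by applying \eqref{eq:valid} at level $\alpha/2$ to $H^+_\Theta$ and $H^-_\Theta$. The limit in (b) follows from \eqref{eq:bvm}, the delta method and P\'olya's theorem. \qed

\subsection{Proof of Theorem~\ref{thm:flat}}

Given $\theta_n$ and $H_n$, write $\tilde H_n=(nI_{\theta_n})^{1/2}(H_n-\theta_n)$. In these coordinates, the Gaussian law in \eqref{eq:bvm} is $\nm(Z,\Id)$, and $Z$ converges in distribution to $\nm(0,\Id)$.

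\emph{Sufficiency.} Use the construction with $b=0$, protecting all pairs with $\theta\in H\in\HH$. It suffices to show that $\varepsilon_{n,m}\to0$ for each $m$. Take any $\theta_n\in H_n\cap K_{m+1}$ with $H_n\in\HH$, and pass to a subsequence along which $\theta_n$ converges.

If the distance from $0$ to $\partial\tilde H_n$ diverges, then $\Q_m(H_n)\to1$ in probability. The calibration error then vanishes uniformly in $\alpha<1$.

Otherwise, flatness gives a subsequence along which $\tilde H_n$ converges locally in measure to a half-space $\{h:u^\top h\ge-c\}$, with $|u|=1$. We claim that $c\ge0$. If $c<0$, then every small ball about $0$ eventually meets the complement of $\tilde H_n$. It also meets $\tilde H_n$, which contains $0$. So there are boundary points tending to $0$. Recentering at them leaves the limit unchanged, and this contradicts flatness.

By Lemma~\ref{lem:post}, $\Q_m(H_n)$ converges in distribution to $\Phi(u^\top\xi+c)$. The distribution function of this limit is continuous and lies below the identity. So the calibration error again vanishes uniformly.

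\emph{Necessity.} Let an IM be valid on $\HH$ and have the Gaussian limit. Every small scale is within a factor $1+o(1)$ of some $n^{-1/2}$. So it suffices to consider, along a subsequence of sample sizes, sets $H_n\in\HH$ and convergent points $\theta_n\in\partial H_n$.

For fixed $n$, the law of $X^n$ is continuous in $\theta$ in total variation. Hence the inequality in \eqref{eq:valid} holds at $\theta_n$ for both $H_n$ and $H_n^c$.

Pass to a subsequence along which $1_{\tilde H_n}$ converges weak-$*$ in $L^\infty$ to a function $g$, with $0\le g\le1$. Put $\Psi(z)=\E g(z+\xi)$. The functions $z\mapsto\nm(z,\Id)(\tilde H_n)$ are equicontinuous, so they converge locally uniformly to $\Psi$. By \eqref{eq:bvm}, $\uPi_{X^n}(H_n)$ and $\uPi_{X^n}(H_n^c)$ converge in distribution to $\Psi(\xi)$ and $1-\Psi(\xi)$. Both limits are stochastically no smaller than uniform, so $\Psi(\xi)$ is uniform.

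It follows that $0<\Psi<1$, that $F=\Phi^{-1}\circ\Psi$ is smooth, and that $F(\xi)\sim\nm(0,1)$. For a unit vector $u$, the Neyman--Pearson lemma gives
\begin{equation}\label{eq:np}
u^\top\nabla\Psi(z)=\E\{g(z+\xi)\,u^\top\xi\}\le\varphi\{F(z)\},
\end{equation}
with equality only if $g$ is almost everywhere the indicator of a half-space. Thus $|\nabla F|\le1$, a bound familiar from Bakry and Ledoux (1996). The Gaussian Poincar\'e inequality now gives
\[
1=\operatorname{Var}F(\xi)\le\E|\nabla F(\xi)|^2\le1.
\]
So equality holds in \eqref{eq:np} for some $z$ and $u$, and $g$ is the indicator of a half-space. Its boundary contains the origin because $\E F(\xi)=0$. Finally, weak-$*$ convergence of indicators to an indicator implies local convergence in measure. Hence $\HH$ is flat. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $k=k_\psi(\theta_0)$. Take $r$ so small that, for $\theta$ near $\theta_0$, \eqref{eq:sandwich} holds and $\|A_\theta\|+2\kappa\le1/r$. The main step is to prove
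\begin{equation}\label{eq:oneside}
\liminf_n\sqrt n\,\bigl\langle\uPi_{X^n}(H^\pm_\Theta)-\tfrac12\bigr\rangle_n\ge\frac{\kappa\mp k}{2\sqrt\pi}.
\end{equation}
It suffices to treat $H^+$, since replacing $\psi$ by $-\psi$ gives the other case.

\emph{Step 1: curved hypotheses inside $H^+$.} Let $s=\{\psi-\psi(\theta_0)\}/|\nabla\psi(\theta_0)|$. Complete $s$ to a chart $(s,y)$ that is orthonormal at $\theta_0$, with $y=0$ on the gradient curve. Then $\theta_{n,t}$ has coordinates $(t/\sqrt n,0)$.

Choose $0<\lambda<\lambda'<(\kappa-k)/(d-1)$. Choose a continuous, compactly supported function $\chi$ on $\RR^d$ with $0\le\chi(h)\le|h_\perp|^2/2$. Let $\chi_n=\chi(\sqrt n\,s,\sqrt n\,y)$, extended by zero outside the chart. Set
\[
\zeta=\sqrt n\,s,\qquad\zeta'=\zeta-\lambda\chi_n/\sqrt n.
\]
At $\theta=\theta_{n,t}$, we have $H^+_\theta=\{\zeta\ge t\}$.

We claim that, for large $n$ and all $t$ in the support of $\nu$, the smaller set $\{\zeta'\ge t\}$ contains the admissible cap $C(\theta,u,A_\theta+\lambda'\Id)$. This cap lies in $H^+_\theta$ by \eqref{eq:sandwich}. So only its points in the support of $\chi_n$ need checking, and these are within $O(n^{-1/2})$ of $\theta$.

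Let such a point have normal coordinates $(\tau,w)$ at $\theta$, and put
\[
e=\tau-\tfrac12A_\theta(w,w)-|w|^3/r^2\ge\tfrac12\lambda'|w|^2.
\]
The point $(\tau-e,w)$ belongs to $H^+_\theta$, and $\partial s/\partial\tau=1+o(1)$ in this neighborhood. Hence $s-t/\sqrt n\ge\{1+o(1)\}e$. Also
\[
|y|\le\{1+o(1)\}|w|+o(1)|\tau|,\qquad|\tau|\le e+O(|w|^2),
\]
so $|y|^2\le\{2/\lambda'+o(1)\}e$. Since $\lambda<\lambda'$, it follows that $s-t/\sqrt n\ge\lambda|y|^2/2$. This proves the claim.

A variable that is stochastically no smaller than uniform has mean at least $1/2$. Validity therefore gives
\begin{equation}\label{eq:half}
\E_{\theta_{n,t}}\uPi_{X^n}\{\zeta'\ge t\}\ge\tfrac12.
\end{equation}

\emph{Step 2: the gap cannot be discarded.} The gap between $\{\zeta\ge t\}$ and $\{\zeta'\ge t\}$ has Gaussian mass of order $n^{-1/2}$. That is too small for \eqref{eq:bvm} to control at any single $t$. Averaging over $t$ and using 2-alternation gets around this.

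Let $L_t$ be the likelihood ratio of $\theta_{n,t}$ to $\theta_0$, and put $F(v)=\int_{-\infty}^vL_t\,\nu(t)\,dt$. A change of variable gives
\[
\uE F(\zeta)=\int\uPi_{X^n}\{\zeta\ge t\}\,L_t\,\nu(t)\,dt,
\]
and likewise for $\zeta'$. Hence, by \eqref{eq:half} and \eqref{eq:choquet},
\begin{equation}\label{eq:gap}
\begin{split}
\bigl\langle\uPi_{X^n}(H^+_\Theta)-\tfrac12\bigr\rangle_n&\ge\E_{\theta_0}\bigl[\uE F(\zeta)-\uE F(\zeta')\bigr]\\
&\ge\E_{\theta_0}\,\lE\{F(\zeta)-F(\zeta')\}.
\end{split}
\end{equation}

Let $Z$ be the normalized score at $\theta_0$ in the chart $(s,y)$. Local asymptotic normality gives $L_t=e^{tZ_1-t^2/2}+o_P(1)$, uniformly for bounded $t$. Thus, uniformly over the parameter space,
\[
\sqrt n\{F(\zeta)-F(\zeta')\}=\lambda\chi_n\,\nu(\zeta)\,e^{\zeta Z_1-\zeta^2/2}+o_P(1).
\]
The leading term is bounded in probability, uniformly in the parameter. By \eqref{eq:bvm}, its lower expectation differs by $o_P(1)$ from
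\[
\lambda\int\chi(h)\,\nu(h_1)\,e^{h_1Z_1-h_1^2/2}\,\varphi_d(h-Z)\,dh.
\]
The lower expectation in \eqref{eq:gap} is nonnegative, so Fatou's lemma applies. The limit inferior in \eqref{eq:oneside} is therefore at least the mean of the last display under $Z\sim\nm(0,\Id)$.

Integrating out $Z_1$ gives the factor $\int\varphi^2=1/(2\sqrt\pi)$. Integrating out $Z_\perp$ makes $h_\perp\sim\nm(0,2\,\Id)$. As $\chi$ increases to $|h_\perp|^2/2$, the mean therefore tends to $\lambda(d-1)/(2\sqrt\pi)$. Letting $\lambda\uparrow(\kappa-k)/(d-1)$ proves \eqref{eq:oneside}.

\emph{Step 3: conclusion.} Since
\[
\Delta_n=\bigl\langle\uPi_{X^n}(H^+_\Theta)+\uPi_{X^n}(H^-_\Theta)-1\bigr\rangle_n,
\]
adding the two bounds in \eqref{eq:oneside} proves (a).

For (b), the level set $H^+_\Theta\cap H^-_\Theta$ has Lebesgue measure zero near $\theta_0$, so its expected posterior mass is $O(n^{-2})$. Each of $\Q(H^\pm_\Theta)$ is asymptotically uniform. Moreover, $g_b(p)=p+b\varphi\{\Phi^{-1}(p)\}+O(b^2)$ uniformly in $p$. By \eqref{eq:bracket} and $\varepsilon_n=o(n^{-1/2})$,
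\[
\sqrt n\,\Delta_n\to2\kappa\int\varphi^2=\kappa/\sqrt\pi.
\]

For (c), attainment of the bound forces both inequalities in \eqref{eq:oneside} to hold as limits with equality. Hence
\[
\sqrt n\,(M_n-\tfrac12)\to-\frac k{2\sqrt\pi}.
\]
Now apply \eqref{eq:mean} to the two caps in \eqref{eq:sandwich}. They give matching lower and upper bounds, so
\[
\sqrt n\,\bigl\langle\Q^f(H^+_\Theta)-\tfrac12\bigr\rangle_n\to-\frac{k-\partial_uf(\theta_0)}{2\sqrt\pi}.
\]
Subtracting the two limits proves (c). \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Bakry, D. and Ledoux, M. (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.}, 123:259--281.
\item Balch, M.~S., Martin, R., and Ferson, S. (2019). Satellite conjunction analysis and the false confidence theorem. \emph{Proc. Royal Soc. A}, 475:20180565.
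\item Berger, R.~L. and Boos, D.~D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.}, 89:1012--1016.
\item Bickel, P.~J., G\"otze, F., and van Zwet, W.~R. (1986). The Edgeworth expansion for U-statistics of degree two. \emph{Ann. Statist.}, 14:1463--1484.
\item Datta, G.~S. and Ghosh, J.~K. (1995). On priors providing frequentist validity for Bayesian inference. \emph{Biometrika}, 82:37--45.
\item Denneberg, D. (1994). \emph{Non-Additive Measure and Integral}. Kluwer, Dordrecht.
\item Efron, B. and Tibshirani, R. (1998). The problem of regions. \emph{Ann. Statist.}, 26:1687--1718.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, New York.
\item Fraser, D.~A.~S. (2011). Is Bayes posterior just quick and dirty confidence? \emph{Statist. Sci.}, 26:299--316.
\item Martin, R. (2024). Which statistical hypotheses are afflicted with false confidence? In \emph{Belief Functions: Theory and Applications}. Springer.
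\item Martin, R. (2025a). Possibilistic inferential models: a review. {\tt arXiv:2507.09007}.
\item Martin, R. (2025b). No-prior Bayes reIMagined: probabilistic approximations of inferential models. {\tt arXiv:2503.19748}.
\item Martin, R. and Liu, C. (2013). Inferential models: a framework for prior-free posterior probabilistic inference. \emph{J. Amer. Statist. Assoc.}, 108:301--313.
\item Martin, R. and Patel, S.~S. (2026). Probabilistic approximations of possibility measures and fiducial inference for discrete models. {\tt arXiv:2611.39950}.
\item Martin, R. and Williams, J.~P. (2024). Large-sample theory for inferential models: a possibilistic Bernstein--von Mises theorem. {\tt arXiv:2404.15843}.
\item Martin, R. and Williams, J.~P. (2025). Asymptotic efficiency of inferential models and a possibilistic Bernstein--von Mises theorem. {\tt arXiv:2412.15243}.
\item Peers, H.~W. (1965). On confidence points and Bayesian probability points in the case of several parameters. \emph{J. Roy. Statist. Soc. Ser. B}, 27:9--16.
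\item Raner, M. (2026). Efficiency of valid inferential models: Choquet-risk optimal possibility measures, and direct comparisons. {\tt arXiv:2606.30229}.
\item Savage, L.~J. (1961). The foundations of statistics reconsidered. In \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, Vol.~1, pages 575--586.
\item Schervish, M.~J. (1996). P values: what they are and what they are not. \emph{Amer. Statist.}, 50:203--206.
\item van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Walley, P. (1991). \emph{Statistical Reasoning with Imprecise Probabilities}. Chapman \& Hall, London.
\item Wang, S.~S. (2000). A class of distortion operators for pricing financial and insurance risks. \emph{J. Risk Insurance}, 67:15--36.
\item Welch, B.~L. and Peers, H.~W. (1963). On formulae for confidence points based on integrals of weighted likelihoods. \emph{J. Roy. Statist. Soc. Ser. B}, 25:318--329.
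\end{list}

\end{document}
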